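# Super-Efficient Zig-Zag Sampling without a Condition Number, and the Price of Exactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bierkens, Fearnhead and Roberts proved that the Zig-Zag process keeps its invariant distribution when each event uses a single observation. For smooth, asymptotically Gaussian models they argued that the cost of an effective sample does not grow with the number $n$ of observations. We prove a non-asymptotic version for arbitrary convex likelihood terms, with no smoothness, strong convexity or model for the data. For every log-concave posterior in near-isotropic position in $\mathbb R^d$, the sub-sampled process relaxes within $O(d^2\log^3 d)$ switches, however the potential is split into convex terms. From a warm start, $k$ effective samples cost $\tilde O(n+kd\Gamma)$ single-term evaluations, where $\Gamma$ measures the growth of the total potential just outside the bulk of the posterior. Linear dependence on $\Gamma$ is necessary for every algorithm. Under polynomial growth of any degree $p$ the cost is $\tilde O(n+kd^2)$, and the simulated path is exact with high probability. Simulation that is exact with certainty costs $\tilde O(d^{(p+3)/2})$ per effective sample. We show that any exactly invariant, nearly independent transition needs $d^{p/2}$ evaluations in the worst case, up to logarithms.

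*Keywords:* piecewise deterministic Markov process, sub-sampling, log-concave sampling, hypocoercivity, query complexity.

## 1. Introduction

A posterior based on $n$ independent observations has density $\pi\propto e^{-\Psi}$ with $\Psi=\sum_{j=1}^n\psi_j$, so that one evaluation of $\Psi$ reads the whole data set. Bierkens, Fearnhead and Roberts (2019, Theorem 4.1) showed that the Zig-Zag process still targets $\pi$ if only one term is read at each proposed switch. They argued informally that control variates make the method *super-efficient*, in the sense that $k$ essentially independent samples cost $O(n+k)$. Their computational bounds require a common Lipschitz constant for the gradients of the terms. Their cost argument fixes the dimension and uses the Gaussian limit of the posterior.

Later work has kept restrictions of this kind. Agrawal, Bierkens and Roberts (2024) made the scaling limits rigorous in fixed dimension, for terms with bounded third derivatives. The exact Metropolis–Hastings methods of Cornish et al. (2019) and Prado, Nemeth and Sherlock (2024) need derivative bounds for each term. The finite-sum samplers of Lee, Shen and Tian (2021) and Chen et al. (2026) together give $\tilde O(n+\kappa\sqrt{nd})$ evaluations for one draw, where the condition number $\kappa$ involves the smoothness of the individual terms. Zhao and Tang (2026) allow non-smooth losses but approximate the posterior. For general near-isotropic log-concave targets, $\tilde O(d^2)$ evaluations of $\Psi$ suffice from a warm start (Kook and Vempala, 2025), which amounts to $\tilde O(nd^2)$ terms per draw. Limitations of sub-sampling are studied by Johndrow, Pillai and Smith (2020).

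This paper assumes nothing about the individual terms except convexity. After an affine normalisation of the posterior, we obtain the following.

1. The sub-sampled process relaxes within $O(d^2\log^3d)$ switches for every such posterior (Theorem 2.5). The power $d^2$ is sharp for this process.
2. From a warm start, $k$ effective samples cost $\tilde O(n+kd\Gamma)$ term evaluations, where $\Gamma$ depends only on the sum $\Psi$ (Theorem 3.1). Under polynomial growth this is $\tilde O(n+kd^2)$, in place of $\tilde O(knd^2)$. The path is exact with probability $1-\varepsilon$, at a cost polylogarithmic in $1/\varepsilon$.
3. Under growth of degree $p$, error-free simulation costs $\tilde O(nd+kd^{(p+3)/2})$ (Theorem 3.4).
4. In the worst case every algorithm needs $\tilde\Omega(k\Gamma)$ evaluations (Theorem 4.1). Every exactly invariant, nearly independent transition needs $\tilde\Omega(d^{p/2})$ (Theorem 4.2).

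Several ingredients are borrowed. The convergence proof uses the modified norm of Dolbeault, Mouhot and Schmeiser (2015). Hypocoercivity was applied to Zig-Zag processes with smooth potentials by Andrieu et al. (2021), Lu and Wang (2022) and, in a weak form, Andrieu, Dobson and Wang (2021). Non-uniform sub-sampling appears in Bouchard-Côté, Vollmer and Doucet (2018) and Sen et al. (2020), and our weights resemble coreset sensitivities (Huggins, Campbell and Broderick, 2016). Sutton and Fearnhead (2023) use convexity for thinning. Theorem 4.2 adapts the convex hull argument of Elekes (1986).

### 1.1. Notation

Throughout $d\ge2$. The letters $C,c$ denote positive universal constants, and $C_p,c_p$ may depend on $p$. The symbols $\tilde O,\tilde\Omega$ hide powers of logarithms, which may depend on $p$. We write $G$ for a standard Gaussian vector and $e_1,\dots,e_d$ for the coordinate axes. A *gauge* is a finite, non-negative, convex, positively homogeneous function.

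For a convex term, $\nabla\psi_j$ is the subgradient of least norm, and $\nabla\Psi:=\sum_j\nabla\psi_j$. An *evaluation* returns $\psi_j(\xi)$ and $\nabla\psi_j(\xi)$ for one $j$ and one $\xi$. A random probability measure $\hat\pi$ is *worth $k$ effective samples* if

$$\mathbb E|\hat\pi(f)-\pi(f)|^2\le \frac{\operatorname{Var}_\pi f}{k}+\frac{\|f\|_\infty^2}{k^2}\quad\text{for all bounded Borel } f.\tag{1.1}$$

## 2. The sub-sampled Zig-Zag process

### 2.1. Log-concave posteriors

**Assumption 2.1.** The functions $\psi_j:\mathbb R^d\to\mathbb R$ are convex and $e^{-\Psi}$ is integrable. The mean $\bar\xi$ and covariance $\Sigma$ of $\pi$ satisfy $|\bar\xi|\le1/10$ and $\frac12I\preceq\Sigma\preceq I$.

This is assumed throughout Sections 2 and 3, with the prior counted as one of the terms. The moment conditions can always be arranged by an affine change of variables, for which see Lovász and Vempala (2007). This one-off step corresponds to choosing a reference point and a preconditioner, and we do not count its cost. In the analysis we normalise $\min\Psi=0$.

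We use three known results, with $X\sim\pi$.

* **(F1)** $\operatorname{Var}_\pi w\le\sigma^2\pi(|\nabla w|^2)$, where $\sigma^2=C\log d\ge1$ (Klartag, 2023).
* **(F2)** Consequently $\pi(F>\pi(F)+\sigma z)\le3e^{-z}$ for every 1-Lipschitz $F$ and $z\ge0$ (Bobkov and Ledoux, 1997).
* **(F3)** For every gauge $N$, each of $\mathbb EN(X-\bar\xi)$ and $\mathbb EN(G)$ is at most $C\log d$ times the other.

For isotropic $X$, (F3) is Theorem 1.5 of Bizeul and Klartag (2025) combined with Klartag's bound. The upper bound on $\mathbb EN(X)$ is due to Eldan and Lehec (2014). Our version follows because $\mathbb EN(G/\sqrt2)\le\mathbb EN(\Sigma^{1/2}G)\le\mathbb EN(G)$ by Jensen's inequality.

We also use integration by parts, $\pi(h\cdot\nabla\Psi)=\pi(\operatorname{div}h)$, for locally Lipschitz fields $h$ which grow at most polynomially together with their derivatives. If $\hat\xi$ is a mode, this gives

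$$\pi(\Psi)\le\pi\big((\xi-\hat\xi)\cdot\nabla\Psi\big)=d.\tag{2.1}$$

Call $r\in[1/10,\sqrt d\,]$ *admissible* if $\Psi(\pm re_i)\le21d$ for every $i$. Let $N_\Psi$ be the gauge of the set $\{\Psi\le21d\}$.

**Lemma 2.2.** We have $\Psi\le20d$ on $\{|\xi|\le1/10\}$, so $r=1/10$ is admissible. The gauge $N_\Psi$ is 10-Lipschitz and $\mathbb EN_\Psi(G)\le C\log d$. If the axes are rotated uniformly at random and $\varepsilon\le1/2$, then
$$r=\max\{1/10,\ c\sqrt d/\log(d/\varepsilon)\}$$
is admissible with probability at least $1-\varepsilon$.

*Proof.* A log-concave real variable exceeds its mean with probability at least $1/e$, and its density is at most the reciprocal of its standard deviation (Lovász and Vempala, 2007, Section 5). Thus for every unit vector $a$,
$$\pi(a\cdot\xi\ge1/10)\ge1/e-\sqrt2/5>1/20.$$
By (2.1) the convex set $\{\Psi\le20d\}$ has mass at least $19/20$. Its support function is therefore at least $1/10$ on unit vectors, so it contains the stated ball. The Lipschitz bound follows.

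Convexity gives $\Psi(\xi/t)\le20d+\Psi(\xi)/t$ for $t\ge1$, whence $N_\Psi\le1+\Psi/d$. So $\mathbb EN_\Psi(X-\bar\xi)\le3$, and (F3) bounds $\mathbb EN_\Psi(G)$. The mean of $N_\Psi$ on the unit sphere is then at most $C\log d/\sqrt d$. Concentration on the sphere and a union bound over the $2d$ points $\pm e_i$ finish the proof. ∎

### 2.2. Construction

We take the origin as reference point and put
$$g=\nabla\Psi(0),\qquad D_j(\xi)=\psi_j(\xi)-\psi_j(0)-\xi\cdot\nabla\psi_j(0)\ge0,\qquad \nabla D_j=\nabla\psi_j-\nabla\psi_j(0).$$
The process $(\Xi,\Theta)$ lives on $\mathbb R^d\times\{-1,1\}^d$ and satisfies $\dot\Xi=\Theta$. The flip $F_i$ of the $i$-th velocity component occurs at rate

$$\lambda_i(\xi,\theta)=1+(\theta_ig_i)^++\sum_{j=1}^n\big(\theta_i\partial_iD_j(\xi)\big)^+.\tag{2.2}$$

The rates are Borel and locally bounded, so the process is well defined and does not explode. Write $P_t$ for its semigroup and $\mu$ for the product of $\pi$ with the uniform law on velocities. We have

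$$\lambda_i-\lambda_i\circ F_i=\theta_i\partial_i\Psi,\qquad \lambda_i+\lambda_i\circ F_i=\Lambda_i(\xi):=2+|g_i|+\sum_j|\partial_iD_j(\xi)|.\tag{2.3}$$

The sum of absolute values is the cost of sub-sampling. The next lemma bounds it by a quantity in which the individual terms no longer appear.

**Lemma 2.3.** If $r$ is admissible, then $2\le\Lambda_i\le\bar\Lambda:=(65d+\xi\cdot\nabla\Psi)/r$.

*Proof.* By convexity, $D_j(\pm re_i)\ge D_j(\xi)\pm r\partial_iD_j(\xi)-\xi\cdot\nabla D_j(\xi)$. As $D_j\ge0$,
$$\begin{aligned}r|\partial_iD_j(\xi)|&\le D_j(re_i)+D_j(-re_i)+\xi\cdot\nabla D_j(\xi)-D_j(\xi)\\&=\psi_j(re_i)+\psi_j(-re_i)-\psi_j(0)-\psi_j(\xi)+\xi\cdot\nabla\psi_j(\xi).\end{aligned}$$
The right side is linear in $\psi_j$, and its sum over $j$ is at most $42d+\xi\cdot\nabla\Psi$. Finally $r|g_i|\le\max_\pm\Psi(\pm re_i)\le21d$ and $2r\le2d$. ∎

### 2.3. Invariant distribution

Norms and inner products are those of $L^2(\mu)$ or $L^2(\pi)$. Expand a function on the state space as $f=\sum_{S\subset\{1,\dots,d\}}f_S(\xi)\prod_{i\in S}\theta_i$, and set
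$$\rho=f_\emptyset,\qquad J_i=f_{\{i\}},\qquad \mathcal E=\sum_S\sum_{i\in S}\pi(\Lambda_if_S^2),\qquad \mathcal A=-\Delta+\nabla\Psi\cdot\nabla.$$

**Proposition 2.4.** The law $\mu$ is invariant. Let $f$ be a constant plus a bounded Borel function of compact support, and apply the notation above to $f_t=P_tf$. For $w\in C_c^\infty(\mathbb R^d)$ the following hold in integrated form:

$$\frac d{dt}\|f_t\|^2=-2\mathcal E,\qquad \frac d{dt}\langle\rho,w\rangle=-\langle J,\nabla w\rangle,\tag{2.4}$$

$$\frac d{dt}\langle J,\nabla w\rangle=\langle\rho,\mathcal Aw\rangle-\sum_{i\ne l}\langle f_{\{i,l\}},\partial_i\partial_lw\rangle-\sum_i\langle\Lambda_iJ_i,\partial_iw\rangle.\tag{2.5}$$

*Proof.* First let $f$ have compact support. The speed is finite, so $f_t$ has compact support, locally uniformly in $t$. Put $Qf=\sum_i\lambda_i(f\circ F_i-f)$. Conditioning on the first switch shows that $t\mapsto f_t(y-t\theta,\theta)$ is locally Lipschitz, with derivative $(Qf_t)(y-t\theta,\theta)$ almost everywhere.

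Let $\phi(x)=x$ or $x^2$, and let $h$ be smooth in $\xi$. Since $\Psi$ is locally Lipschitz, the substitution $\xi=y-t\theta$ gives
$$\frac d{dt}\mu\big(\phi(f_t)h\big)=\mu\Big(\phi'(f_t)\,h\,Qf_t+\phi(f_t)\,(h\,\theta\cdot\nabla\Psi-\theta\cdot\nabla h)\Big).$$
Summing over velocities and using (2.3),
$$\mu(hQf+fh\,\theta\cdot\nabla\Psi)=\mu\Big(f\sum_i(\lambda_i\circ F_i)(h\circ F_i-h)\Big).$$

With $h=1$ and $\phi(x)=x$ we obtain invariance. With $h=1$ and $\phi(x)=x^2$, the identity $2fQf=Q(f^2)-\sum_i\lambda_i(f\circ F_i-f)^2$ gives the first formula in (2.4). The other two follow from $\phi(x)=x$ with $h=w$ and $h=\theta\cdot\nabla w$, using $2\lambda_i\circ F_i=\Lambda_i-\theta_i\partial_i\Psi$. Adding a constant to $f$ changes none of the three identities. ∎

### 2.4. Rate of convergence

**Theorem 2.5.** Let $r$ be admissible and $\ell\ge1$, and put
$$\tau=\frac{C\,(d+\ell\sqrt{\log d}\,)\log d}{r}.$$
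For every bounded Borel $f$ with $\mu(f)=0$ and every $t\ge0$,

$$\|P_tf\|\le2e^{-t/\tau}\|f\|+e^{-\ell}\|f\|_\infty.\tag{2.6}$$

In stationarity the expected number of switches per unit time is at most $33d^2/r$.

For $r$ of order $\sqrt d/\log d$, as provided by Lemma 2.2, and $\ell\le d/\sqrt{\log d}$, this gives $O(d^2\log^3d)$ switches in time $\tau$.

*Proof.* The mean switching rate is $\frac12\sum_i\pi(\Lambda_i)$, and $\pi(\bar\Lambda)=66d/r$. This proves the last claim. By truncation it suffices to prove (2.6) for $f$ as in Proposition 2.4, with $\|f\|_\infty=1$.

*Step 1: elliptic estimates.* The density of $\pi$ is positive and locally Lipschitz, so $\mathcal A$ is essentially self-adjoint on $C_c^\infty$ (Wielens, 1985). For $w\in C_c^\infty$ we have $\|\nabla^2w\|\le\|\mathcal Aw\|$, with the Hilbert–Schmidt norm on the left. This is Bochner's inequality when $\Psi$ is smooth and convex, and it follows in general by mollifying $\Psi$. It extends to the domain of $\mathcal A$. So does (2.5), because $\Lambda_iJ_i$ is bounded, locally uniformly in $t$.

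Let $u=(1+\mathcal A)^{-1}\rho$ and $a^2=\langle\rho,\mathcal Au\rangle=\|\nabla u\|^2+\|\mathcal Au\|^2$. As $\pi(\rho)=0$, (F1) and the spectral theorem give

$$\|\nabla u\|^2+\|\nabla^2u\|^2\le a^2,\qquad \frac{\|\rho\|^2}{2\sigma^2}\le a^2\le\|\rho\|^2.\tag{2.7}$$

*Step 2: control of the unbounded rates.* For $z\ge1$ set
$$R=d+\sigma z,\qquad\chi=\min(1,R/|\xi|),\qquad H=(66d+R)/r\ge1.$$
We have $\operatorname{div}(\chi\xi)\le d$ and $|\chi\xi|\le R$. Integration by parts gives, for $w\in C_c^\infty$,
$$r\,\pi(\chi\bar\Lambda w^2)\le66d\|w\|^2+2R\|w\|\|\nabla w\|\le rH(\|w\|^2+\|\nabla w\|^2).$$
By approximation and Fatou's lemma this applies to $w=\partial_iu$. Hence $\sum_i\pi(\chi\Lambda_i(\partial_iu)^2)\le Ha^2$.

Bessel's inequality gives $\sum_iJ_i^2\le1$ pointwise, so
$$\sum_i\pi(\Lambda_iJ_i^2/\chi)\le\mathcal E+\delta,\qquad\delta:=\pi\big(\bar\Lambda\,(|\xi|/R-1)^+\big).$$
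Another integration by parts, followed by (F2) and $\pi(|\xi|)\le d$, yields
$$\delta\le\frac{67d}r\,\pi\Big(\frac{|\xi|}R1_{|\xi|>R}\Big)\le CHe^{-z}.$$
By the Cauchy–Schwarz inequality,

$$\Big|\sum_i\langle\Lambda_iJ_i,\partial_iu\rangle\Big|\le a\sqrt{H(\mathcal E+\delta)}.\tag{2.8}$$

*Step 3: the modified norm.* Put $I(t)=\langle J_t,\nabla u_t\rangle$. Since $\langle u_t,w\rangle_{H^1(\pi)}=\langle\rho_t,w\rangle$, (2.4) shows that $u_t$ is Lipschitz in $H^1(\pi)$ with $\|\nabla\dot u_t\|\le\|J_t\|$, and that $\rho_t$ is weakly continuous. Define $b_t\in L^2(\pi)$ by $\langle b_t,\phi\rangle=\langle J_t,\nabla(1+\mathcal A)^{-1}\phi\rangle$. By (2.5), $b_t$ is locally Lipschitz in $L^2(\pi)$. The identity
$$I(t')-I(t)=\langle b_{t'}-b_t,\rho_{t'}\rangle+\langle J_t,\nabla(u_{t'}-u_t)\rangle$$
shows that $I$ is locally Lipschitz. It also shows that, almost everywhere, $I'$ equals the right side of (2.5) at $w=u_t$, plus $\langle J,\nabla\dot u\rangle$.

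Because $\Lambda_i\ge2$, each of $\|J\|^2$, $\sum_{i\ne l}\|f_{\{i,l\}}\|^2$ and $\|f_t-\rho\|^2$ is at most $\mathcal E/2$. With (2.7) and (2.8) we obtain
$$I'\ge a^2-2a\sqrt{H(\mathcal E+\delta)}-\mathcal E/2\ge a^2/2-3H(\mathcal E+\delta).$$
Let $V=\|f_t\|^2-I/(3H)$. As $|I|\le\|J\|\|\rho\|\le\|f_t\|^2/2$, we have $\frac56\|f_t\|^2\le V\le\frac76\|f_t\|^2$. Moreover
$$V'\le-\mathcal E-\frac{a^2}{6H}+\delta\le-\frac{V}{14\sigma^2H}+\delta.$$
Therefore
$$\|f_t\|^2\le\tfrac75e^{-t/(14\sigma^2H)}\|f\|^2+C\sigma^2H^2e^{-z}.$$
Since $r\ge1/10$, the last term is at most $Cd^3z^2e^{-z}$. The choice $z=C(\ell+\log d)$ makes it at most $e^{-2\ell}$ and gives (2.6). ∎

The proof uses the rates only through the first identity in (2.3) and the fact that $\Lambda_i$ is a function of $\xi$ lying between $2$ and $\bar\Lambda$. It therefore also covers the canonical process and the ZZ-CV process of Bierkens, Fearnhead and Roberts, once $1$ is added to each rate.

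If $\nu\le M\mu$ has mass at most one, then $|\nu P_tf|\le\sqrt M\|P_tf\|$. So (2.6) gives

$$\sup_A|\nu P_{\tau\ell}(A)-\nu(1)\mu(A)|\le3\sqrt Me^{-\ell}.\tag{2.9}$$

From now on the axes are rotated uniformly at random. Independently, $\Xi(0)$ has law at most $M\pi$ (a *warm start*) and $\Theta(0)$ is uniform. For $k\ge1$ and $\varepsilon\in(0,1/2]$ we write $L=\log(ndkM/\varepsilon)$.

**Corollary 2.6.** There are times $T_0<T\le Ck\sqrt d\,L^{9/2}$, depending only on $k,d,L$, such that the occupation measure of $\Xi$ on $[T_0,T]$ satisfies (1.1) with its last term halved.

*Proof.* Take $\ell=10L$, and take $r$ from Lemma 2.2 with failure probability $e^{-\ell}$. Then $\tau\le C\sqrt dL^{7/2}$. Put $T_0=\tau\ell$ and $T=T_0+4k\tau$. For the stationary process, integrating the covariance bound from (2.6) bounds the mean square error by $\operatorname{Var}_\pi(f)/k+8e^{-\ell}\|f\|_\infty^2$. The rotation and (2.9) add at most $4(1+3\sqrt M)e^{-\ell}\|f\|_\infty^2$. Finally $24e^{-9L}\le1/(2k^2)$. ∎

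## 3. Implementation

To simulate (2.2) by Poisson thinning we need upper bounds on $|\partial_iD_j|$, and no Lipschitz constants are available. We obtain them from function values, through the convexity inequality

$$|\partial_iD_j(\xi)|\le h^{-1}\max_\pm D_j(\xi\pm he_i),\qquad h>0.\tag{3.1}$$

### 3.1. Sampled computational bounds

A symmetric convex set which contains a few random Gaussian points is likely to contain almost all of the posterior after a slight dilation. It is therefore enough to test each term at logarithmically many points.

> **Algorithm 1: Zig-Zag with sampled bounds**
>
> 1. Rotate the axes at random. Store $\psi_j(0)$, $\nabla\psi_j(0)$ and $g$.
> 2. Draw independent standard Gaussian vectors $G_1,\dots,G_m$. Set $w_j=\max_{a\le m}\{D_j(sG_a)+D_j(-sG_a)\}$ and $W=\sum_jw_j$.
> 3. Move with velocity $\theta$, flipping $\theta_i$ at rate $1+(\theta_ig_i)^+$.
> 4. In addition, propose events at rate $\sqrt d\,W$. At each proposal draw $i$ uniformly and draw $j$ with probability $w_j/W$. Flip $\theta_i$ with probability $\min\{1,\sqrt d\,(\theta_i\partial_iD_j(\xi))^+/w_j\}$.

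An alias table draws $j$ in constant time. The cost is governed by
$$\Gamma(s)=\mathbb E\Psi(sG)-\Psi(0),$$
which depends on the posterior and not on its decomposition into terms.

**Theorem 3.1.** Run Algorithm 1 with $m=\lceil CL\rceil$ and $s=CL^{3/2}$ up to the time $T$ of Corollary 2.6. It can be coupled to the process (2.2) so that the paths coincide with probability at least $1-\varepsilon$. Its occupation measure on $[T_0,T]$ is worth $k$ effective samples. The expected number of evaluations is at most
$$C\big(nL+k\,d\,\Gamma(s)\,L^6\big).$$

*Proof.* Let $K_j=\{y:D_j(sy)+D_j(-sy)\le w_j\}$, a closed symmetric convex set. Its Gaussian measure is less than $1/2$ only if all $m$ test values lie strictly below their smallest median. So, except with probability $n2^{-m}$, every $K_j$ has Gaussian measure at least $1/2$. Condition on such test points. They are independent of the axes and of the exact process.

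Let $N_j$ be the gauge of $K_j$. If $a$ belongs to the polar of $K_j$, then $\mathbb P(|a\cdot G|\le1)\ge1/2$, and hence $|a|\le2$. Thus $N_j$ is a 2-Lipschitz seminorm. Gaussian concentration gives $\mathbb EN_j(G)\le C$, and (F3) gives $\pi(N_j)\le C\log d$.

At every time the position of the exact process has law at most $M\pi$. By (F2),
$$\mathbb P\big(N_j(\Xi(t))>C\log d+2\sigma z\big)\le3Me^{-z}.$$
Concentration on the sphere gives $\mathbb P(N_j(\sqrt de_i)>C(1+z))\le Ce^{-z}$. During a time $1/\sqrt d$ the value $N_j(\Xi(t))$ changes by at most $2$.

Take $z=CL$, and use a union bound over $i$, $j$ and a time grid of that mesh. With probability at least $1-e^{-4L}$, including the choice of test points,
$$N_j(\Xi(t)\pm\sqrt de_i)\le s\quad\text{for all } i,\ j\text{ and }t\le T.$$
On this event $D_j(\Xi(t)\pm\sqrt de_i)\le w_j$, so (3.1) gives $|\partial_iD_j(\Xi(t))|\le w_j/\sqrt d$.

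In the algorithm, term $j$ flips coordinate $i$ at rate $\min\{w_j/\sqrt d,(\theta_i\partial_iD_j)^+\}$. If both processes are driven by the same Poisson random measures, they therefore coincide on the event above. Its complement adds at most $4e^{-4L}\|f\|_\infty^2\le\|f\|_\infty^2/(2k^2)$ to the mean square error, which proves (1.1).

Steps 1 and 2 use $n(2m+1)$ evaluations. Step 4 uses $T\sqrt d\,\mathbb EW\le2mT\sqrt d\,\Gamma(s)$ on average. ∎

**Assumption 3.2 (growth of degree $p$).** There are $p,K\ge1$ such that, with $\min\Psi=0$,
$$\Psi(t\xi)\le Kt^p\big(d+\Psi(\xi)\big)\quad\text{for all }\xi\in\mathbb R^d,\ t\ge1.$$

This condition concerns only the sum, involves no derivatives, and is invariant under linear changes of variables.

**Corollary 3.3.** Under Assumption 3.2, Algorithm 1 produces $k$ effective samples with $\tilde O(n+Kkd^2)$ expected evaluations.

*Proof.* The assumption gives $\Psi\le22Kd\max(1,N_\Psi)^p$. By Lemma 2.2 and Gaussian concentration, $\Gamma(s)\le C_pKd(s\log d)^p$ for $s\ge1$. ∎

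### 3.2. Computational bounds that always hold

For error-free simulation we replace the Gaussian test points by the vertices of a cross-polytope containing the current position.

> **Algorithm 2: Zig-Zag with sure bounds**
>
> Keep Steps 1 and 3 of Algorithm 1. At each integer time do the following.
>
> 1. Let $R$ be the least element of $\{2d,4d,8d,\dots\}$ with $R\ge\|\xi\|_1+d$.
> 2. If this $R$ is new, store $\delta_l^j=D_j(2Re_l)+D_j(-2Re_l)$ for all $j,l$, together with $\Delta_l=\sum_j\delta_l^j$ and $\Delta_*=\max_l\Delta_l$.
> 3. For one unit of time, propose events at rate $d\Delta_*/R$. At each proposal draw $i$ uniformly. Draw $l$ with probability $(1_{l=i}+|\xi_l|/R)\Delta_l/(2\Delta_*)$, and discard the proposal with the remaining probability.
> 4. Draw $j$ with probability $\delta_l^j/\Delta_l$. Flip $\theta_i$ with probability $(\theta_i\partial_iD_j(\xi))^+/B_i^j$, where
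> $$B_i^j=\frac1{2R}\Big(\delta_i^j+\sum_l\frac{|\xi_l|}R\delta_l^j\Big).$$

**Theorem 3.4.** Algorithm 2 simulates the process (2.2) exactly. Under Assumption 3.2 its expected number of evaluations up to time $T\ge1$ is at most
$$Cnd\log\big(2+\log(MT)\big)+C_pK\,T\,d^{1+p/2}(\log d)^p\big(\log(eM)\big)^{p-1}.$$
In particular, $k$ effective samples cost $\tilde O(nd+Kkd^{(p+3)/2})$.

*Proof.* During each unit interval $\|\xi\|_1\le R$. If $\|y\|_1\le2R$, convexity and $D_j(0)=0$ give $D_j(y)\le\sum_l|y_l|\delta_l^j/(2R)$. By (3.1) with $h=R$, it follows that $|\partial_iD_j(\xi)|\le B_i^j$. The pair $(i,j)$ is proposed at rate exactly $B_i^j$, so thinning yields (2.2).

Let $r$ be the largest admissible radius. Assumption 3.2 gives $\Delta_*\le44Kd(2R/r)^p$, so the proposal rate is at most $C_pKd^2R^{p-1}r^{-p}$. At the start of each interval $R\le2(\sqrt d|\xi|+d)$. Conditionally on the axes, (F2) therefore gives $\mathbb ER^{p-1}\le C_p(d\log(eM))^{p-1}$. Lemma 2.2 with $\varepsilon=d^{-p}$ gives $\mathbb Er^{-p}\le C_p(\log d/\sqrt d)^p$. This proves the second term.

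By (F2) and a union bound, the largest radius used has mean at most $Cd\log(eMT)$. By Jensen's inequality the mean number of radii used is at most $C\log(2+\log(MT))$. Each costs $2dn$ evaluations. The last claim follows from Corollary 2.6. ∎

## 4. Limits of sub-sampling

The bounds of this section apply to all randomised algorithms that access the terms through evaluations, with unlimited computation in between.

Both proofs perturb one term of a radial posterior $\pi$ with covariance $\frac34I$. The perturbed posterior is proportional to $h\pi$, where $0\le h\le1$ and $h=1$ outside a set of mass $v$. Unit linear functionals have bounded fourth moments under $\pi$, by log-concavity. For small $v$ their first two moments therefore change by at most $C\sqrt v$, and Assumption 2.1 is preserved.

### 4.1. Dependence on the growth of the potential

**Theorem 4.1.** Let $n\ge d$ and $C\le k\le e^{cd}$. There is a family of posteriors satisfying Assumption 2.1, with $\Gamma(s)\le Cns\log k$ for all $s\ge0$, which has the following property. Any algorithm satisfying (1.1) on the whole family makes at least $cnk$ expected evaluations on some member. This holds even if it is given one exact draw from the posterior.

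Thus the linear dependence on $\Gamma$ in Theorem 3.1 cannot be improved, and convexity alone does not allow super-efficiency.

*Proof.* Let $\omega(\alpha)$ be the normalised measure of the cap $\{y_1\ge\alpha\}$ of the unit sphere. Choose $\alpha$ with $\omega(\alpha)=v:=C_1/k$, where the constant $C_1\ge1$ is fixed below. Since $\omega(d^{-1/2})\ge c$ and $\omega(\alpha)\le e^{-d\alpha^2/2}$, the range of $k$ ensures that
$$1\le d\alpha^2\le2\log k,\qquad\alpha\le1/4.$$
Put $\eta=1/(d\alpha)\le\alpha$. The density $-\omega'(t)\propto(1-t^2)^{(d-3)/2}$ varies by a bounded factor on $[\alpha,\alpha+2\eta]$. Hence $\omega(\alpha+\eta)\ge cv$.

Let $A=16\log k$. In the base instance every term is $\psi_j(y)=A(|y|-1)^+$. For a unit vector $u$, the instance $(j,u)$ replaces term $j$ by
$$A\max\{0,\ |y|-1,\ u\cdot y/\alpha-1\}.$$
The two versions agree near every point outside the closed set $W_u=\{u\cdot y\ge\alpha\max(1,|y|)\}$, whose base mass is at most $v$.

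Since $nA\ge2d$, at least half of the base mass lies in the unit ball, and $\mathbb E|y|^2$ is of order one. Rescale by $\xi=\beta y$, with $\beta$ of order $\sqrt d$, so that the base covariance is $\frac34I$. All instances then satisfy Assumption 2.1, and
$$\Gamma(s)\le \frac{nAs\sqrt d}\beta+\frac{As}{\alpha\beta}\le Cns\log k.$$

Consider
$$S_u=\{1-1/d\le|y|\le1,\ u\cdot y\ge(\alpha+\eta)|y|\}.$$
Its base mass $q$ is at least $cv$, and we fix $C_1$ so that $q\ge400/k$. On $S_u$ the perturbation raises the potential by at least $A/(2d\alpha^2)\ge4$. The perturbed mass of $S_u$ is therefore at most $q/10$. By (1.1) and Markov's inequality, the event $\{\hat\pi(S_u)\ge q/2\}$ has probability at least $0.98$ in the base instance and at most $0.04$ in the instance $(j,u)$.

Run the algorithm on both instances with the same randomness. The initial draws can be coupled to differ with probability at most $v$. If they agree, the runs agree until term $j$ is evaluated in $W_u$. Such an evaluation must therefore occur with base probability at least $1/2$, for every $j$ and $u$.

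A given point belongs to $W_u$ for at most a fraction $v$ of the directions $u$. Averaging over $u$ shows that each term is evaluated at least $1/(2v)$ times in expectation. Summing over $j$ completes the proof. ∎

### 4.2. The price of exactness

Consider a method which first pre-processes the data. It then receives an independent $X_0\sim\pi$ and makes a transition to $X_1$, possibly through many internal steps. We call it *exact* if $X_1\sim\pi$. We call it *nearly independent* if replacing $X_1$ by a fresh draw from $\pi$ changes the joint law of the pre-processing record, $X_0$ and $X_1$ by at most $1/4$ in total variation.

**Theorem 4.2.** Let $p\ge1$, $d\ge C_p$, $d\le N\le e^{\sqrt d}$ and
$$2\le n\le \frac{c_p}{\log d}\Big(\frac d{\log N}\Big)^{p/2}.$$
Suppose a method is exact and nearly independent for all $n$-term posteriors satisfying Assumptions 2.1 and 3.2 with $K=2\log d$. Suppose its pre-processing uses at most $nN$ expected evaluations. Then, for one such posterior, its transition evaluates at least $n/2$ different terms in expectation.

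*Proof.* In the base instance $\psi_j=\Psi/n$ and $\Psi=d|\xi/\beta|^p$, with $\beta$ chosen to make the covariance $\frac34I$. Then $c_p\sqrt d\le\beta\le C_p\sqrt d$, and the density of $\pi$ is at most $C_p^d$.

The convex hull of $m\ge2$ points of the unit ball has volume at most $(C\sqrt{\log m}/d)^d$ (Bárány and Füredi, 1988; Carl and Pajor, 1988). We may therefore fix $R=c_pd/\sqrt{\log N}\le d$ so that

$$\pi(8P)\le e^{-d}\quad\text{whenever $P$ is the hull of at most $11N$ points of norm at most $R$.}\tag{4.1}$$

Let $a=2d\log d$ and $\mathcal U=\{u\in d^{-2}\mathbb Z^d:\|u\|_\infty\le1/R\}$, so that $|\mathcal U|\le(3d^2)^d$. For $u\in\mathcal U$, the instance $(j,u)$ replaces term $j$ by $\max\{\Psi/n,\ a(u\cdot\xi-1)\}$. Write $\Psi^u$ and $\pi^u$ for its potential and posterior.

The perturbed region has base mass at most $|u|^2\le d/R^2$, which tends to zero as $d\to\infty$. So Assumption 2.1 holds. Since $a\,u\cdot\xi\le\Psi^u(\xi)+a$, we have $\Psi^u(t\xi)\le t^p(2\Psi^u(\xi)+a)$ for $t\ge1$, which gives Assumption 3.2. The normalising constant decreases by at most a factor two, so

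$$\pi^u(u\cdot\xi\ge3)\le2e^{-2a}(1-1/n)^{-d/p}\le2^{d+1}d^{-4d}.\tag{4.2}$$

For a point $y$ put $\hat y=y/(1+\Psi(y)/(na))$. The bound on $n$ gives $|\hat y|\le\beta(na/d)^{1/p}\le R$. If $u\cdot\hat y<1$, the two versions of term $j$ agree near $y$.

Fix $j$. Let $E_u$ be the event that $u\cdot X_1\ge3$, and that $u\cdot\hat y<1$ both for $y=X_0$ and for every point $y$ at which term $j$ is evaluated. For fixed $X_0$ and fixed internal randomness, the base and perturbed runs coincide on $E_u$. At the relevant values of $X_0$, the density of $\pi^u$ is at least that of $\pi$. By exactness, the base probability of $E_u$ is thus bounded by (4.2). Hence $\mathbb P(\bigcup_uE_u)=o(1)$ as $d\to\infty$.

Let $P_j$ be the hull of the points $\pm Re_i$, of $\hat X_0$, and of the points $\hat y$ for which term $j$ was evaluated at $y$ during pre-processing. Suppose that the transition does not evaluate term $j$, that $|X_1|\le d$, and that $X_1\notin8P_j$. Separation gives a vector $b$ with $b\cdot y\le1/2$ on $P_j$ and $b\cdot X_1>4$. A nearest point $u\in d^{-2}\mathbb Z^d$ has $|u-b|\le d^{-3/2}/2$. It follows that $u\cdot y<1$ on $P_j$ and $u\cdot X_1\ge3$. So $u\in\mathcal U$ and $E_u$ occurs. As $\pi(|\xi|>d)\le1/d$, we conclude that
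$$\mathbb P(\text{the transition skips } j)\le\mathbb P(X_1\in8P_j)+o(1).$$

Let $n_j$ be the number of pre-processing evaluations of term $j$. Near independence and (4.1) give
$$\mathbb P(X_1\in8P_j)\le\mathbb P(n_j>8N)+1/4+e^{-d}.$$
Finally $\sum_j\mathbb P(n_j>8N)\le n/8$. The expected number of skipped terms is therefore at most $n(3/8+o(1))$. ∎

Near independence is a different requirement from (1.1). The next result shows that the Zig-Zag process meets it too.

**Proposition 4.3.** Under Assumptions 2.1 and 3.2, the stationary process (2.2), run for a time $\tilde O(d^{5/2})$, is nearly independent. The time depends on $K$ only through $\log K$.

*Proof.* Except with probability $1/20$, a radius $r\ge c\sqrt d/\log d$ is admissible. Fix such axes and let $t_0=\log(100d)$. Let $\mathcal G$ be the event that all of the following hold:

* every coordinate switches during $[0,t_0]$;
* there are at most $S=3300d^2t_0/r$ switches in that interval;
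* $|\Xi(0)|\le10d$ and $\Psi(\Xi(t_0))\le100d$.

The bound $\lambda_i\ge1$ and Markov's inequality give $\mathbb P(\mathcal G^c)\le0.04$. On $\mathcal G$, the bounds in the proof of Theorem 3.4 show that all rates are at most $\lambda_*=K(Cd^2)^{p+1}$. There the path law has density at most $\lambda_*^S$ with respect to the process with independent unit-rate flips.

Under unit-rate flips, the final position of a coordinate is affine in its first flip time, with slope $\pm2$. Integrating out the other flip times bounds its density, on the event of at least one flip, by $\frac12\sum_{m\ge0}e^{-t_0}t_0^m/m!=\frac12$.

Half the mass of $\pi$ lies in $\{|\xi|\le2\sqrt d\}$, so its largest density is at least $e^{-Cd}$. The density of $\mu$ is then at least $e^{-Cd}$ on $\{\Psi\le100d\}$. From each initial state, the law at time $t_0$ restricted to $\mathcal G$ is therefore at most $M\mu$, with
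$$\log M\le S\log\lambda_*+Cd=\tilde O(d^{3/2}).$$
Apply (2.9) with $\ell=5+\log M$, for which $\tau\ell=\tilde O(d^{5/2})$. The three errors sum to less than $1/4$. ∎

For fixed $p$, logarithmic $K$ and polynomially many pre-processing passes, the worst-case cost of an exact, nearly independent transition thus lies between $\tilde\Omega(d^{p/2})$ and $\tilde O(d^{(p+7)/2})$. Algorithm 1 reproduces the same transition with probability $1-\varepsilon$ at cost $\tilde O(d^4)$, whatever the value of $p$.

## 5. Examples

In the first two examples the posterior is placed in the position of Assumption 2.1, so that $\Psi(0)\le20d$ by Lemma 2.2.

### 5.1. Regression with arbitrary data

Let $\psi_j(\xi)=|a_j\cdot\xi-y_j|^q$ with $q>1$, for any responses and any design of full rank. The gradients are globally Lipschitz only when $q=2$.

The first-order Taylor remainder of $|\cdot|^q$ at $z$, with increment $h$, is comparable to $h^2(|z|+|h|)^{q-2}$, with constants depending only on $q$. Let $\hat\xi$ be the mode, $F(h)=\Psi(\hat\xi+h)-\min\Psi$ and $p=\max(q,2)$. Summing the remainders gives $F(\pm th)\le C_qt^pF(h)$ for $t\ge1$. By convexity,
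$$F(t\xi-\hat\xi)\le\tfrac12F\big(2t(\xi-\hat\xi)\big)+\tfrac12F(2t\hat\xi)\le C_qt^p\big(F(\xi-\hat\xi)+20d\big).$$
Assumption 3.2 therefore holds with $K=C_q$. The cost is $\tilde O(n+kd^2)$, uniformly over all data sets.

### 5.2. Polynomial and homogeneous potentials

Let $\Psi$ be a convex polynomial of degree $p$. The polynomial $t\mapsto\Psi(t\xi)$ lies between $0$ and $20d+\Psi(\xi)$ on $[0,1]$. Chebyshev's extremal inequality gives Assumption 3.2 with $K=20\cdot4^p$, whatever the coefficients.

If instead the terms are $p$-th powers of arbitrary seminorms, the assumption holds with $K=1$. For $p=1$, error-free simulation then costs $\tilde O(d^2)$ per effective sample.

### 5.3. Sharpness of the number of switches

Let $n=2^d$ and $\psi_a(\xi)=(a\cdot\xi)^2/(2n)$ for $a\in\{-1,1\}^d$, so that $\pi$ is standard Gaussian. For any choice of axes,
$$\Lambda_i=2+n^{-1}\sum_a|a\cdot e_i|\,|a\cdot\xi|.$$
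This function is 1-Lipschitz, so its variance is at most one. By Khintchine's inequality its mean $m_i$ is at least $c\sqrt d$.

In stationarity, $\Theta_1(t)-\Theta_1(0)+\int_0^t(\Lambda_1\Theta_1+\Xi_1)\,ds$ is a martingale with variance $2m_1t$. Hence
$$m_1\|\Xi_1(t)-\Xi_1(0)\|_{L^2}\le2+2t+\sqrt{2m_1t}.$$
For large $d$ the autocorrelation of $\Xi_1$ is still above $1/2$ at time $m_1/20$. By then the expected number of switches is at least $cd^2$.

## 6. Discussion

For convex likelihood terms, the efficiency of sub-sampling can be bounded in terms of the posterior alone. The mixing bound needs no further hypothesis, and the cost of finding the next switch is controlled by $\Gamma$. Theorem 4.2 shows that exactness with certainty can be more expensive than exactness with high probability by an arbitrarily large power of the dimension.

The results have limits. They take a near-isotropic position and a warm start as given, and they use a unit refreshment rate, which costs no evaluations. They do not cover the non-convex smooth terms allowed by Bierkens, Fearnhead and Roberts. For smooth, well-conditioned terms the finite-sum methods cited in the introduction can have better dependence on $d$. Finally, a factor $d$ remains between Theorems 3.1 and 4.1, and the exponent for exact transitions is determined only up to an additive constant.
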